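# Exact Optimal Scoring Rules under an Unknown Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a principal who pays an agent with a bounded proper scoring rule and wants to maximize his reward for acquiring a signal, in the worst case over an interval of priors. For a binary state, Chen and Yu [5] gave an additive approximation scheme for two such collections of information structures: those with a common experiment, and the $\rho$-correlated ones.

We solve both problems exactly. The optimal rule is given by an explicit series and offers the same reward at every prior. Up to normalization, it is the same under ex-ante and ex-post budgets. We use its structure to obtain a multiplicative FPTAS whose running time is polynomial in the bit length of the input, and we show that exponentially small error is #P-hard to achieve. For a common experiment and an ex-ante budget, the formula extends to $d$ states and yields a randomized additive scheme that is polynomial in $d$.

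## 1 Introduction

A proper scoring rule makes it optimal for an agent to report what he believes. It also rewards learning, since an agent who observes a signal before reporting expects a higher score. Which bounded rule makes this reward largest when the principal does not know what the agent believed to begin with?

The question arises whenever the source of information is better understood than the person who uses it. A platform that pays clinicians for diagnoses may know the accuracy of the test they can run, but not their first impression of a case. It wants the test to be worth running whatever that impression is.

Chen and Yu [5] model this as a max-min problem. The state is binary, the prior lies in $[\delta,1-\delta]$, and payments are bounded by $B$, either ex ante or ex post. The signal either comes from a known experiment or is $\rho$-correlated with the state. Their main theorem [5, Theorem 3.4] finds a rule within an *additive* $\epsilon$ of the optimum. Its running time is polynomial in $B/\epsilon$, and also in $1/\delta$ in the ex-ante setting. To our knowledge this is the best previous result for these collections. It does not identify an optimal rule, and its guarantee is empty when the optimum is below $\epsilon$, as happens for weak signals. We strengthen it in four ways.

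1. **Exact solution.** Theorem 3.1 gives an optimal rule and the optimal value for both collections under both budgets.
2. **Multiplicative approximation.** In all four cases, Theorem 3.3 computes a piecewise quadratic rule that achieves a $1-\epsilon$ *fraction* of the optimum. The running time is polynomial in $1/\epsilon$ and the bit length of the input, even when $\delta$, $\rho$ or the optimum is exponentially small.
3. **Hardness.** Theorem 3.7 shows that, for a known experiment, running time polynomial in $\log(1/\epsilon)$ is impossible unless $\mathrm{FP}=\#\mathrm P$.
4. **Many states.** Theorem 3.8 treats a known experiment on $d$ states under an ex-ante budget, for a class of prior sets that includes $\{\pi:\max_i\pi_i\le1-\delta\}$. It gives an exactly optimal rule and a randomized additive scheme polynomial in $d$ and $1/\epsilon$. The covering method of [5] would need exponentially many priors here.

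**Organization and technical contributions.** Section 2 restates the problem as a search for a small concave function whose expectation drops by at least one when the signal is observed. Section 3.1 shows that there is a pointwise smallest such function. It counts the signals bought by a learner who samples repeatedly, and who receives free information whenever his belief leaves the interval. Section 3.2 uses the equality of the rewards across priors to show that this function can be smoothed at a scale independent of the strength of the signal. Sections 3.3 and 3.4 read the series as a sum over signal sequences, which can encode a counting problem and can also be sampled. Section 4 compares the optimum with the quadratic and log rules.

**Related work.** Li, Hartline, Shan and Wu [8] introduced the objective and showed that $v$-shaped rules are optimal when the prior is known. Related models consider sequential sampling [11], limited liability [12], risk aversion [9], and an unknown set of available experiments [4].

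The closest work is [5], whose model we use unchanged. That paper solves finite collections by linear programming, also for $d$ states. It observes numerically that its solutions for $\rho$-correlated signals approach the log rule as $\rho$ decreases. Its first arXiv version proves an asymptotic optimality property of the log rule against smooth competitors. Section 4 gives bounds at every $\rho$ against all competitors.

Several of our tools are classical. The description of a least superharmonic function as an optimal expected payoff comes from gambling theory [6]. Bayesian updating with a fixed experiment is known to preserve concavity [1], and binary scoring rules are mixtures of $v$-shaped ones [14]. Morris and Strack [10] show that the expected cost of continuous Gaussian sampling is a Jensen gap; see also [3]. This is a continuous-time counterpart of our identity $G-TG=1$. With discrete signals the belief overshoots the interval, and the solution depends on how the overshoot is treated.

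## 2 Model and Preliminaries

Section 2.1 recalls the model of [5]. Section 2.2 puts the two budgets in a common form.

### 2.1 Scoring Rules and Information Gain

The state is $W\in\{0,1\}$. By Savage's representation [13], a proper scoring rule is given by a convex function $H:[0,1]\to\mathbb R$ and a choice of subgradients:
$$PS(\omega,x)=H(x)+\partial H(x)(\omega-x).$$
The rule is *ex-ante bounded* by $B$ if $0\le H\le B$. It is *ex-post bounded* by $B$ if $0\le PS\le B$.

An information structure consists of a prior $\pi=\Pr[W=1]$ and an experiment $\sigma(s|\omega)$ with a finite signal space $\mathcal S$. Fix $0<\delta\le1/2$ and let $I=[\delta,1-\delta]$.

**Example 2.1 (homogeneous experiment).** The collection $\mathcal P_\sigma$ pairs one experiment $\sigma$ with every prior in $I$.

**Example 2.2 ($\rho$-correlated signals).** In the collection $\mathcal P_\rho$, the prior $\pi\in I$ comes with the binary experiment $\sigma(1|1)=\rho+(1-\rho)\pi$, $\sigma(1|0)=(1-\rho)\pi$. The posterior is $\rho+(1-\rho)\pi$ with probability $\pi$, and $(1-\rho)\pi$ otherwise.

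We assume $\sigma(\cdot|0)\ne\sigma(\cdot|1)$ and $0<\rho\le1$, since otherwise the signal is worthless. In both examples the random posterior $X_\pi$ is defined for every $\pi\in[0,1]$ and has mean $\pi$. Write
$$(Tf)(\pi)=\mathbb E f(X_\pi).$$
The *information gain* of $H$ at $\pi$ is $(TH-H)(\pi)$.

**Problem 1.** Find a rule bounded by $B$ that attains
$$\mathrm{OPT}=\sup_H\ \inf_{\pi\in I}\,(TH-H)(\pi).$$

### 2.2 A Concave Formulation

For a concave function $F$, we call $F-TF$ its *gain*. Let $b(x)=1$ in the ex-ante setting and $b(x)=\min\{x,1-x\}$ in the ex-post setting. For $F\ge0$, define
$$\|F\|=\sup_{0<x<1}F(x)/b(x).$$

**Lemma 2.3.** The following hold in both settings.

1. If $H$ is bounded by $B$, then $F(x)=(1-x)H(0)+xH(1)-H(x)$ is nonnegative and concave, $\|F\|\le B$, and $F-TF=TH-H$.
2. If $F\not\equiv0$ is concave and Lipschitz with $F(0)=F(1)=0$, then $H=B(1-F/\|F\|)$ defines a rule bounded by $B$. Its information gain is $B(F-TF)/\|F\|$.

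## 3 Main Results

Sections 3.1–3.3 concern a binary state, and Section 3.4 concerns $d$ states. All proofs omitted from the main text are in the appendix.

### 3.1 The Exact Optimal Rule

Define the linear *clipping operator* $C$ by
$$(Cf)(x)=\begin{cases}x\,f(\delta)/\delta,&x<\delta,\\ f(x),&x\in I,\\ (1-x)\,f(1-\delta)/\delta,&x>1-\delta,\end{cases}$$
and let
$$G=\sum_{n\ge0}(CT)^nC\mathbf 1.\tag{1}$$

**Theorem 3.1 (exact solution).** For $\mathcal P_\sigma$ and for $\mathcal P_\rho$, the series (1) converges uniformly to a concave function. In both budget settings the rule
$$H^\star=B\left(1-G/\|G\|\right)$$
is optimal, and its information gain at every prior in $I$ equals
$$\mathrm{OPT}=\frac{B}{\|G\|}=\begin{cases}B/\max G&\text{ex ante},\\ B\delta/\max\{G(\delta),G(1-\delta)\}&\text{ex post}.\end{cases}$$
Moreover, every nonnegative concave $F$ with gain at least $v\ge0$ on $I$ satisfies $F\ge vG$.

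To interpret $G$, consider a learner who buys a signal whenever his belief is in $I$. At a belief $x<\delta$, free information moves him to $\delta$ with probability $x/\delta$. Otherwise it moves him to $0$, where he stops. Beliefs above $1-\delta$ are treated symmetrically. Then $G(x)$ is the expected number of signals he buys. Each purchase must earn the guaranteed gain, free information cannot hurt, and his total earnings are limited by the budget. This bounds $\mathrm{OPT}$ from above. The bound is attained because $G$ is concave, which follows from the next lemma.

**Lemma 3.2.** If $f$ is nonnegative and concave, then so is $Cf$, and $Cf\le f$. In both examples, $T$ maps continuous concave functions to continuous concave functions.

*Proof of Theorem 3.1.* Let $G_n$ be the sum of the first $n$ terms of (1). Then $G_0=0$ and $G_{n+1}=C(\mathbf 1+TG_n)$. By Lemma 3.2, each $G_n$ is nonnegative, continuous and concave.

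Let $F$ be as in the last assertion. The operator $C$ is monotone and uses only values on $I$. Hence $F\ge vG_n$ implies
$$F\ge CF\ge C(v\mathbf 1+TF)\ge vG_{n+1}.$$
By induction, $F\ge vG$.

The gain of $x(1-x)$ is $\operatorname{Var}X_\pi$. For $\mathcal P_\rho$ this equals $\rho^2\pi(1-\pi)$. For $\mathcal P_\sigma$ it is at least the square of $\mathbb E|X_\pi-\pi|=\pi(1-\pi)\sum_s|\sigma(s|1)-\sigma(s|0)|$. Setting $\pi=\delta$ in these expressions gives a lower bound $v_0>0$ valid on $I$. Therefore
$$G(x)\le x(1-x)/v_0.\tag{2}$$
So $G$ is finite and concave, and $G=C(\mathbf 1+TG)$. In particular,
$$G-TG=1\quad\text{on }I.\tag{3}$$
Also, $G$ vanishes at $0$ and $1$ and is linear on $[0,\delta]$ and $[1-\delta,1]$. It is therefore Lipschitz, and $\|G\|$ has the stated form.

Let $M=\max G\ge1$. Since $G\le M\cdot C\mathbf 1$, we have $CTG=G-C\mathbf 1\le(1-1/M)G$. Hence
$$G-G_n=(CT)^nG\le(1-1/M)^nG,\tag{4}$$
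which proves uniform convergence.

By Lemma 2.3 and (3), $H^\star$ is feasible and has gain $B/\|G\|$ throughout $I$. Conversely, suppose a feasible rule has worst-case gain $v$. The function $F$ of Lemma 2.3 then satisfies $B\ge\|F\|\ge v\|G\|$. ∎

For a homogeneous experiment, (1) is a sum over finite words of signals. Let $r=(1-\delta)/\delta$ and $\sigma_s=(\sigma(s|0),\sigma(s|1))$. Write $\circ$ for the coordinatewise product and $|y|$ for the sum of the coordinates. Identify $\pi$ with $x=(1-\pi,\pi)$, and extend functions to $\mathbb R_+^2$ by positive homogeneity. Then
$$Tf(x)=\sum_sf(\sigma_s\circ x),\qquad Cf(x)=f(c(x)),\tag{5}$$
where $c(x_0,x_1)=(\min\{x_0,rx_1\},\min\{x_1,rx_0\})$. Consequently,
$$G(x)=\sum_{w\in\mathcal S^*}|y_w(x)|,\qquad y_\emptyset=c(x),\quad y_{ws}=c(\sigma_s\circ y_w).\tag{6}$$

### 3.2 A Multiplicative FPTAS

The input is $\delta$ together with $\sigma$ or $\rho$, given as rationals in binary.

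**Theorem 3.3.** For both collections and both budgets, a deterministic algorithm takes $\epsilon\in(0,1)$ and outputs a feasible piecewise quadratic $H$ with
$$\inf_{\pi\in I}(TH-H)(\pi)\ge(1-\epsilon)\,\mathrm{OPT}.$$
Its running time is polynomial in $1/\epsilon$ and the bit length of the input.

Truncating (1) does not achieve this, because exponentially many terms may matter. Instead we approximate $G$ in a small fixed basis. If $\delta=1/2$, then $G$ is a multiple of $\min\{x,1-x\}$, so assume $\delta<1/2$.

Let $p_t=e^t/(1+e^t)$ and $L=\ln\frac{1-\delta}{\delta}$, so that $I=[p_{-L},p_L]$. Put $V_t(x)=\min\{x(1-p_t),(1-x)p_t\}$. Writing the measure $-G''$ in the coordinate $t$ gives
$$G=\int V_t\,\mu(dt)$$
for a finite measure $\mu\ge0$ on $[-L,L]$. The key step is that $\mu$ can be moved at little cost, even by much more than the signal moves the belief.

**Lemma 3.4 (stability).** Let $0<\tau\le1/2$. Let $\phi$ be affine with slope in $[1,1+\tau]$, and suppose $|\phi(t)-t|\le\tau$ on $[-L,L]$. Then for every $z\in[-L,L]$, the function $G_\phi=\int V_{\phi(t)}\,\mu(dt)$ has gain at least $1-53|\mathcal S|\tau$ at the prior $p_{\phi(z)}$.

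Set $\tau=\epsilon/(120|\mathcal S|)$ and $\eta=\tau\min\{1,L\}/2$. Choose $h\in[\tau\eta/4,\tau\eta]$ so that $e^h$ is a rational of polynomial bit length. Cover $[-L-2\eta,L+2\eta]$ by $N=O((1+L)/\tau^2)$ cells $[jh,(j+1)h]$ contained in $[-L-1,L+1]$.

Let $Q_j$ be the average of $V_t$ when $p_t$ is uniform on $[p_{jh},p_{(j+1)h}]$. This function is concave and piecewise quadratic, with rational data of polynomial bit length. Write $F_a=\sum_ja_jQ_j$.

**Lemma 3.5.** There is $a\ge0$ such that $F_a\le e^{4\tau}G$ and $F_a$ has gain at least $1-53|\mathcal S|\tau$ on $I$.

**Lemma 3.6.** A feasible point of the program
$$\min\{\|F_a\|:\ a\ge0,\ F_a-TF_a\ge1\text{ on }I\}\tag{7}$$
with objective within $\epsilon/2$ of the minimum can be computed in polynomial time.

*Proof of Theorem 3.3.* We have $e^{-4\tau}(1-53|\mathcal S|\tau)\ge1-\epsilon/2$. By Lemma 3.5 and rescaling, the value of (7) is at most $\|G\|/(1-\epsilon/2)$. Since $\|G\|\ge1$, the point from Lemma 3.6 satisfies $\|F_a\|\le\|G\|/(1-\epsilon)$. Output $H=B(1-F_a/\|F_a\|)$. By Lemma 2.3 and Theorem 3.1, it is feasible and has gain at least $(1-\epsilon)B/\|G\|=(1-\epsilon)\mathrm{OPT}$. ∎

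### 3.3 Hardness of High Precision

Given an exact formula, one might hope to replace $1/\epsilon$ by $\log(1/\epsilon)$. The next theorem rules this out, however the rule is represented.

**Theorem 3.7.** Fix either budget setting, with $B=1$. Suppose a deterministic algorithm outputs, for every $\mathcal P_\sigma$ with $\delta\in[1/3,1/2]$, a feasible rule $H$ with worst-case gain at least $\mathrm{OPT}-\epsilon$. Suppose that both the algorithm and the evaluation of $H$ to accuracy $\epsilon$ at rational points take time polynomial in the bit lengths and $\log(1/\epsilon)$. Then $\mathrm{FP}=\#\mathrm P$.

The reduction uses one signal for each edge of a bipartite graph. As a function of $\delta$, the sum (6) then has a kink whose size counts the perfect matchings.

### 3.4 Many States

Let the state space be $[d]$, and let one experiment $\sigma$ be paired with every prior in a nonempty subset $\Pi$ of the simplex $\Delta_d$. Problem 1 is defined as before, with $\Pi$ in place of $I$. As with the log rule, an ex-ante bounded rule may score $-\infty$ on an outcome that was reported to have probability zero.

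We call $\Pi$ *capped* if it is cut out of $\Delta_d$ by finitely many inequalities $\pi_i\le\langle a,\pi\rangle$ with rational $a\ge0$. One example is $\{\pi:\max_i\pi_i\le1-\delta\}$, which says that the agent is not already nearly certain and which reduces to $I$ when $d=2$. Bounds on prior odds, $\pi_i\le r_{ij}\pi_j$, are another.

The cone $\mathcal K$ generated by a capped set is closed under coordinatewise maximum. Hence, for $x\in\mathbb R^d_+$, the compact set $\{y\in\mathcal K:y\le x\}$ has a greatest element, namely the maximizer of $|y|$. Call it $c(x)$. With this $c$ and $\sigma_s=(\sigma(s|i))_{i\in[d]}$, define $T$, $C$ and $G$ by (5) and (6).

**Theorem 3.8.** Let $\Pi$ be capped, consider the ex-ante setting, and let $M=\sup_{\Delta_d}G$.

1. $\mathrm{OPT}=B/M$. If $M<\infty$, then $B(1-G/M)$ is optimal and has gain $B/M$ at every prior in $\Pi$.
2. A randomized algorithm outputs a rule that is always proper and bounded by $B$. With probability at least $1-\alpha$, its gain is at least $\mathrm{OPT}-\epsilon B$ at all priors in $\Pi$ simultaneously. Constructing the rule and computing a score take time polynomial in $d$, $1/\epsilon$, $\log(1/\alpha)$ and the bit length of the input.

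Every term of (6) is concave, so the algorithm can sample terms without losing properness. For the ex-post budget, and for prior sets that are not capped, we have a weaker guarantee. It is still polynomial in $d$ for each fixed $\epsilon$.

**Proposition 3.9.** Let $\Pi$ be any polytope given by rational inequalities. Under either budget, a feasible rule with worst-case gain at least $\mathrm{OPT}-\epsilon B$ can be computed in time $|\mathcal S|^{O(1/\epsilon)}$ times a polynomial in the bit length of the input.

## 4 Comparison with Common Scoring Rules

We return to $\mathcal P_\rho$, the collection used in the simulations of [5].

**The quadratic rule.** Suppose $(1-\rho)(1-\delta)\le\delta$. Then the two posteriors of any prior in $I$ lie in $[0,\delta]$ and $[1-\delta,1]$, where $G$ is linear. By symmetry and (3),
$$G(x)=1+\frac{2(1-\rho)\,x(1-x)}{\delta\,\big(1-2(1-\rho)(1-\delta)\big)}\qquad(x\in I).$$
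So for strong signals a clipped quadratic rule is exactly optimal.

**The log rule.** Let $E(x)=-x\ln x-(1-x)\ln(1-x)$. Define $E_\delta(x)=E(x)+\ln(1-\delta)$ on $[\delta,1-\delta]$, and $E_\delta(x)=\min\{x,1-x\}\ln\frac{1-\delta}\delta$ elsewhere.

**Proposition 4.1.** For $0<\rho<1$,
$$(1-\rho)\,E_\delta\ \le\ \frac{\rho^2}{2}\,G\ \le\ \Big(1+\frac\rho\delta\Big)E_{(1-\rho)\delta}.$$

Thus for fixed $\delta<1/2$ and $\rho\to0$, the rule $H^\star$ tends to a log rule with linear ends, and
$$\mathrm{OPT}\sim\frac{B\rho^2}{2\ln(2-2\delta)}\ \text{ ex ante},\qquad \mathrm{OPT}\sim\frac{B\rho^2}{2\ln\frac{1-\delta}{\delta}}\ \text{ ex post}.$$
The ex-ante limit is close to the log rule when $\delta$ is small, which accounts for the resemblance observed in [5]. For the simulated values $\rho=0.025$, $\delta=0.01$ and $B=1$, the proposition gives $\mathrm{OPT}<5\cdot10^{-4}$. The additive error bound quoted there is $0.04$.

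**Piecewise linear rules.** Such a rule has positive gain at $\pi$ only if it has a vertex strictly between the two posteriors, which are $\rho$ apart. Positive worst-case gain therefore needs at least $(1-\rho)(1-2\delta)/\rho$ vertices. So no algorithm that lists linear pieces can meet the time bound of Theorem 3.3.

## 5 Conclusion

For both infinite collections of [5], the optimal rule is an affine function of the expected number of signals bought by a simple learning process. This description gives the exact value, a multiplicative FPTAS, and an extension to many states. Two questions remain open for growing $d$. We do not have a fully polynomial scheme under the ex-post budget, and we have not treated $\rho$-correlated signals.

## A Proofs for Sections 2 and 3.1

*Proof of Lemma 2.3.* For part 1, $F$ is concave and nonnegative because $H$ is convex. The gains agree because $T$ fixes affine functions. Ex ante, $F\le B$ is immediate. Ex post, properness gives $H(x)\ge(1-x)H(0)+x\,PS(1,0)$. Hence $F(x)\le x(H(1)-PS(1,0))\le Bx$, and symmetrically $F(x)\le B(1-x)$.

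For part 2, only the ex-post bound needs proof. Here $\|F\|=\max\{F'(0),-F'(1)\}$. Use one-sided derivatives as supergradients at the endpoints. For any chosen supergradient $g$ at $x$,
$$0=F(1)\le F(x)+g(1-x)\le F'(0)x+F'(0)(1-x)\le\|F\|.$$
So $PS(1,x)\in[0,B]$. The outcome $0$ is symmetric. ∎

*Proof of Lemma 3.2.* For $x\le\delta$, concavity and $f(0)\ge0$ give $f(x)\ge xf(\delta)/\delta$. The slope of $Cf$ on $[0,\delta]$ is
$$f(\delta)/\delta\ge(f(\delta)-f(0))/\delta\ge f'_+(\delta).$$
With the symmetric statements at $1-\delta$, this shows that $Cf$ is concave and at most $f$.

For a homogeneous experiment, the homogeneous extension of a concave function is concave. So each term of $Tf$ in (5) is concave.

For $\mathcal P_\rho$, write $Tf(\pi)=\pi f(u)+(1-\pi)f(w)$, where $w=(1-\rho)\pi$ and $u=w+\rho$. If $f$ is smooth and concave, then
$$(Tf)''=2(1-\rho)\big(f'(u)-f'(w)\big)+(1-\rho)^2\big(\pi f''(u)+(1-\pi)f''(w)\big)\le0.$$
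A continuous concave $f$ is the uniform limit of its Bernstein polynomials, which are concave, so the general case follows. Continuity of $Tf$ is clear in both examples. ∎

## B Proofs for Section 3.2

### B.1 Proof of Lemma 3.4

Let $\psi(u)=(1-e^{-u})_+$. This function is nondecreasing and $1$-Lipschitz. Call a signal *up* if $\sigma(s|1)>\sigma(s|0)$, and *down* if the reverse inequality holds. In both examples this does not depend on the prior. For an up signal $s$ at the prior $p_z$, put
$$q(z)=p_z\,\sigma(s|1),\qquad \ell(z)=\ln\frac{\sigma(s|1)}{\sigma(s|0)}\in(0,\infty],\qquad m(z)=\psi(\ell(z))\le\ell(z),$$
$$k_s(z,t)=\mathbf 1[t\ge z]\;q(z)(1-p_t)\,\psi\big(\ell(z)-(t-z)\big).$$
For a down signal, define $k_s$ by exchanging the two states and omitting the point $t=z$. For any other signal let $k_s=0$.

Since $V_t(x)=x(1-p_t)-(x-p_t)_+$, the gain of $V_t$ at $p_z$ for $t\ge z$ is
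$$\sum_s\big((1-p_t)p_z\sigma(s|1)-p_t(1-p_z)\sigma(s|0)\big)_+=\sum_sk_s(z,t).$$
By symmetry, the gain is $\sum_sk_s(z,t)$ for $t<z$ too. So (3) reads
$$\sum_s\int k_s(z,t)\,\mu(dt)=1\qquad(|z|\le L).\tag{8}$$
It suffices to prove, for each $s$, that
$$\int k_s(\phi(z),\phi(t))\,\mu(dt)\ge e^{-3\tau}\Big(\int k_s(z,t)\,\mu(dt)-50\tau\Big).\tag{9}$$
We treat an up signal. The proof for a down signal is the mirror image, with $t=z$ omitted throughout. We use three facts.

- (a) $q$ is increasing and $\ln q$ is $2$-Lipschitz.
- (b) Either $\ell\equiv\infty$, or $|\ell'|\le m$ and $\ln m$ is $1$-Lipschitz.
- (c) $m(z')\ge m(z)/2$ whenever $z\le z'\le z+\ell(z)$.

For $\mathcal P_\sigma$ these are clear, because $\ell$ is constant. For $\mathcal P_\rho$, let $U(z)=\rho+(1-\rho)p_z$ be the posterior. Then $q=p_zU$ and $m=\rho/U$. If $\rho<1$, then $\ell'=-(1-p_z)m$, and if $\rho=1$, then $\ell\equiv\infty$. This gives (a) and (b). In (c) we have $p_{z'}\le U(z)$, so $U(z')\le\rho+U(z)\le2U(z)$.

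By (a), and because $\ln(1-p_t)$ is $1$-Lipschitz,
$$q(\phi(z))(1-p_{\phi(t)})\ge e^{-3\tau}q(z)(1-p_t).$$
This proves (9) if $\ell\equiv\infty$. Otherwise write $\ell=\ell(z)$ and $m=m(z)$, and take $t\in[z,z+\ell)$ with $t\le L$. By (b), $|\ell(\phi(z))-\ell|\le\tau e^\tau m\le2\tau m$. Also
$$(\phi(t)-\phi(z))-(t-z)\le\tau\min\{\ell,2\}\le3\tau m.$$
So applying $\phi$ lowers the argument of $\psi$ by at most $5\tau m$. Hence (9) follows once we show
$$q(z)\,m\int_{[z,z+\ell)}(1-p_t)\,\mu(dt)\le10.\tag{10}$$

Split the range at $z'=z+\ell-m/4$, and note that $\psi(m/4)\ge m/5$.

For $t\in[z,z']$ we have $q(z)m(1-p_t)\le5k_s(z,t)$. By (8), this part contributes at most $5$.

The interval $(z',z+\ell)$ has no mass unless $z'<L$. In that case (c) gives, for $t$ in the interval,
$$\ell(z')-(t-z')\ge m(z')-m/4\ge m/4.$$
Together with (a), this yields $q(z)m(1-p_t)\le5k_s(z',t)$. By (8) at $z'$, this part also contributes at most $5$. This proves (10). ∎

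### B.2 Proof of Lemma 3.5

For $|\theta|\le\eta$, let $\phi_\theta(t)=(1+\eta/L)t+\theta$. Each $\phi_\theta$ satisfies the hypotheses of Lemma 3.4, and $\phi_\theta([-L,L])\supseteq[-L,L]$. So each $G_{\phi_\theta}$ has gain at least $1-53|\mathcal S|\tau$ on all of $I$. The same holds for their average over $\theta$, which is
$$\bar G=\int\Big(\frac1{2\eta}\int_{J_t}V_u\,du\Big)\mu(dt),\qquad J_t=[\phi_0(t)-\eta,\phi_0(t)+\eta].$$
Set
$$a_j=\frac{he^h}{2\eta}\,\mu\{t:J_t\text{ meets cell }j\}.$$
The distribution on cell $j$ that defines $Q_j$ has density proportional to $p_u(1-p_u)$. The logarithm of this density is $1$-Lipschitz, so the density is at least $e^{-h}/h$. Hence $F_a-\bar G$ is a nonnegative mixture of the concave functions $V_u$. The gain of $F_a$ is therefore at least that of $\bar G$.

The cells meeting $J_t$ have total length at most $2\eta(1+\tau)$, and they lie within $2\eta+h\le2\tau$ of $t$. Since $V_u\le e^{|u-t|}V_t$, we get $F_a\le e^h(1+\tau)e^{2\tau}G\le e^{4\tau}G$. ∎

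### B.3 Proof of Lemma 3.6

We use the following result [7, Theorem 4.3.13]. Suppose we have a membership oracle for a convex body, balls contained in it and containing it, and an evaluation oracle for a convex function. Then, in time polynomial in the size of these data and $\log(1/\beta)$, one can find a point within $\beta$ of the body with the following property. Its value is at most $\beta$ above that of any point whose $\beta$-ball lies in the body.

By (2) and Lemma 3.5, the value of (7) is at most $2/v_0$. We have $Q_j(1/2)\ge\delta/6$ and $\|Q_j\|\le1$. So an optimal point $a^\star$ has coordinates at most $R=12/(\delta v_0)$, a number of polynomial bit length. The feasible set is convex and upward closed. Its intersection with $[0,R+2]^N$ therefore contains the unit ball around $(R+1)\mathbf 1$. For $\beta\le1$ it also contains the $\beta$-ball around $a^\star+\beta\mathbf 1$.

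To test membership, cut $I$ at the $O(N|\mathcal S|)$ rational priors where the prior or one of its posteriors crosses a breakpoint of $F_a$. On each piece the gain is a rational function of $\pi$, with degree $O(|\mathcal S|)$ and positive denominator. Nonnegativity of a univariate polynomial on an interval can be decided in polynomial time [2]. The objective, extended to $\mathbb R^N$ as $\|F_{a_+}\|$, is convex and can be evaluated exactly.

Apply the cited result, and add $\beta$ to each coordinate of its output. The new point is feasible, and its objective exceeds the minimum by at most $(2N+1)\beta$. Take $\beta=\epsilon/(4N+2)$. ∎

## C Proof of Theorem 3.7

Counting the perfect matchings of a bipartite graph is #P-hard [16]. Let the graph have vertices $0,\dots,2n-1$ and a nonempty edge set $\mathcal E$. For $e=\{i,j\}$, put
$$a_e=(n+1)^{2n}+(n+1)^i+(n+1)^j,\qquad A=n(n+1)^{2n}+\sum_{i<2n}(n+1)^i.$$
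For a word $w$ of edges, let $a(w)$ be the sum of the numbers $a_e$ along $w$. If $a(w)=A$, then $w$ has length at most $n$, so there are no carries in base $n+1$. Thus $a(w)=A$ exactly when $w$ lists a perfect matching in some order.

Let $K=10A^2$ and $\beta_e=1+a_e/K$, and let $\beta_w$ be the product along $w$. Using $e^y\le1+y+y^2$ on $[0,1]$, we get
$$\beta_w\ge1+\frac{a(w)}K\ \text{ always},\qquad\beta_w\le1+\frac{a(w)+1/10}K\ \text{ if }a(w)\le A.\tag{11}$$

**The instance.** Let $\gamma=1/(100|\mathcal E|)$. Each edge is a signal, with $\sigma(e|0)=\gamma$ and $\sigma(e|1)=\gamma\beta_e^2$. A signal $*$ has $\sigma(*|0)=1/8$ and $\sigma(*|1)=1/2$. Two further signals, each possible in only one state, take the remaining probability. Let $\delta=1/(1+r)$, where $r\in(1,2]$ will vary.

**The optimal value.** A word containing one of the last two signals contributes zero to (6). For any other word, let $g_w$ be its probability in state $0$ and $\lambda_w$ its likelihood ratio. All its letters have likelihood ratio above one. Hence, by induction on its length, its contribution at $\pi\in I$ is
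$$g_w\big(1-\pi+\min\{\pi\lambda_w,\ r(1-\pi)\}\big).$$
This is concave in $\pi$. Its right derivative at $\delta$ is $g_w(\lambda_w-1)\le3g_w$ if $\lambda_w<r^2$, and $-g_w(1+r)$ otherwise. Positive derivatives come only from nonempty words of edges, and they sum to at most $3/99$. The word $*$ alone contributes at most $-1/4$. So $G$ is maximized at $\delta$, and Theorem 3.1 gives $\mathrm{OPT}=b(\delta)/G(\delta)$ in both settings.

With $Z=\sum_wg_w=(1-\frac18-\frac1{100})^{-1}$, we have
$$\frac{G(\delta)}\delta=(r+r^2)Z-\Phi(r^2),\qquad\Phi(y)=\sum_{w\in\mathcal E^*}\gamma^{\operatorname{length}(w)}(y-\beta_w^2)_+.\tag{12}$$
In particular, $1\le G(\delta)\le rZ<3$ and $\mathrm{OPT}\ge1/9$.

**Recovering the value from a rule.** Let $H$ be the algorithm's output for some $\epsilon<1/9$, and let $F$ be as in Lemma 2.3. Then $F(\delta)\le b(\delta)=\mathrm{OPT}\cdot G(\delta)$. By Theorem 3.1, $F\ge(\mathrm{OPT}-\epsilon)G$. Since $TG(\delta)=G(\delta)-1$,
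$$\mathrm{OPT}-\epsilon\le(F-TF)(\delta)\le\mathrm{OPT}+\epsilon\,(G(\delta)-1)\le\mathrm{OPT}+2\epsilon.$$
So $|\mathcal S|+1$ evaluations of $H$ determine $\mathrm{OPT}$ to within $O(\epsilon)$. By (12), they also determine $\Phi(r^2)$ to within $O(\epsilon)$.

**Recovering the count.** Let $r_\theta=1+(A+\theta)/K$. By (11), $\Phi$ is affine on $[r_{1/3}^2,r_{2/3}^2]$, with slope $\sum_{a(w)\le A}\gamma^{\operatorname{length}(w)}$. It is also affine on $[r_{-2/3}^2,r_{-1/3}^2]$, where the slope is the same sum restricted to $a(w)\le A-1$. The two slopes differ by $\gamma^nn!$ times the number of perfect matchings.

Run the algorithm at these four values of $r$, with $\epsilon$ a small constant multiple of $\gamma^n/K$. This determines the number of matchings exactly. All bit lengths, and $\log(1/\epsilon)$, are polynomial in $n$. ∎

## D Proofs for the $d$-dimensional State Space

We take $B=1$ and extend functions on $\Delta_d$ to $\mathbb R_+^d$ by positive homogeneity. A nonnegative concave function then becomes superadditive, and hence nondecreasing in each coordinate.

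### D.1 Proof of Theorem 3.8

**Part 1.** The map $c$ is monotone and positively homogeneous. It is also superadditive, because $c(x)+c(x')$ lies in $\mathcal K$ and below $x+x'$. So each coordinate of $c$ is concave. By induction, each $|y_w(x)|$ is concave, and therefore so is $G$.

For nonnegative concave $F$ we have $CF\le F$. Moreover, $Cf$ depends only on the values of $f$ on $\Pi$, and it agrees with $f$ there. If a feasible $H$ has worst-case gain $v$, the induction in the proof of Theorem 3.1 applies to $F=1-H$. It gives $vG\le F\le1$, so $v\le1/M$.

If $M<\infty$, the identity $G=C(\mathbf 1+TG)$ shows that $1-G/M$ has gain $1/M$ on $\Pi$.

**Part 2: truncation.** Let $n=\lceil2/\epsilon\rceil$ and $u_j=(CT)^jC\mathbf 1$. Put $G_n=\sum_{j<n}u_j$ and $M_n=\sup_{\Delta_d}G_n\in[1,M]$. Since $u_1\le CT\mathbf 1=u_0$ and $CT$ is monotone, the sequence $u_j$ is nonincreasing. So $u_n\le G_n/n$, and
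$$G_n-TG_n=1-u_n\ge1-M_n/n\quad\text{on }\Pi.\tag{13}$$

**Sampling.** Draw a uniform state, and then $n-1$ independent signals conditional on it. A word $w$ of length less than $n$ occurs as a prefix with probability $g(w)=\frac1d\sum_i\sigma(w|i)$, where $\sigma(w|i)$ is the product along $w$. Let
$$Y(x)=\sum_{\text{prefixes }w}|y_w(x)|/g(w),$$
including the empty prefix. Then $Y$ is concave and $\mathbb EY=G_n$. Since $y_w(x)_i\le x_i\sigma(w|i)\le d\,g(w)x_i$, we have $0\le Y\le nd$ on $\Delta_d$.

The vector $c(x)$ is the unique optimum of a linear program in which $x$ appears only on the right-hand side. By [15, Theorem 10.5], such an optimum is Lipschitz in $x$ in the maximum norm. The constant is at most $d$ times the largest absolute entry of the inverse of a nonsingular submatrix of the constraints. So $c$ is $\Lambda$-Lipschitz in $\ell_1$ for some $\Lambda\ge1$ of polynomial bit length.

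Let $\sigma_{\min}$ be the least positive entry of $\sigma$. Then $Y$ and $G_n$ are Lipschitz with constant $nd(\Lambda/\sigma_{\min})^n$. Put $\zeta=\epsilon/6$. There is a net of $\Delta_d$, whose size has polynomial logarithm, that determines all these functions to within $\zeta/3$. Apply Hoeffding's inequality and a union bound over the net. The average $\hat G$ of polynomially many independent copies of $Y$ then satisfies $\sup_{\Delta_d}|\hat G-G_n|\le\zeta$ with probability at least $1-\alpha$.

**The rule.** Output $H=1-\hat G/\hat M$, where $\hat M=\max_{\Delta_d}\hat G\ge1$. This function is always convex, with values in $[0,1]$.

If $\mathrm{OPT}\le1/n+2\zeta$, there is nothing more to prove. Otherwise, on the event above, (13) and $1/M_n\ge\mathrm{OPT}$ show that the gain on $\Pi$ is at least
$$\frac{1-M_n/n-2\zeta}{M_n+\zeta}\ge\frac{\mathrm{OPT}-1/n-2\zeta}{1+\zeta}\ge\mathrm{OPT}-\epsilon.$$

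Finally, $\hat G(x)$ is the value of a linear program of polynomial size. It has one vector $y_w\in\mathcal K$ for each sampled prefix, with constraints $y_\emptyset\le x$ and $y_{ws}\le\sigma_s\circ y_w$. Its objective is the weighted sum of the $|y_w|$. By monotonicity of $c$, the vectors in (6) are optimal. Treating $x\in\Delta_d$ as a variable gives $\hat M$. An optimal dual solution gives a supergradient of $\hat G$ at $x$, and hence the scores. ∎

### D.2 Proof of Proposition 3.9

We may assume $|\mathcal S|\ge2$. Let $\mathcal K$ be the cone generated by $\Pi$. Ex post, let $D(y,x)=|(y-x)_+|$. Ex ante, let $D(y,x)=0$ if $y\le x$, and $D(y,x)=\infty$ otherwise. With $n=\lceil2/\epsilon\rceil$ and $v\in\{0,1/n,\dots,1\}$, define
$$F_0=0,\qquad F_{j+1}(x)=\sup_{y\in\mathcal K}\big\{v|y|+TF_j(y)-D(y,x)\big\}.$$
These functions are nonnegative and nondecreasing in $j$. Unrolling the recursion expresses $F_j(x)$ as a linear program with $O(d)$ variables for each word of length less than $j$, and with $x$ on the right-hand side. So $F_j$ is concave. Call $v$ *admissible* if $F_n\le1$ on $\Delta_d$. This can be tested in the stated time.

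Suppose a feasible $H$ has gain at least $v$ on $\Pi$. Then $F=1-H$ satisfies $F(y)\le F(x)+D(y,x)$. Ex ante this is monotonicity. Ex post it holds because $F$ is a minimum of linear forms with coefficients in $[0,1]$. By induction $F_j\le F$, so $v$ is admissible. The largest admissible $v$ is therefore at least $\mathrm{OPT}-1/n$.

For this $v$, let $\bar F=\frac1n\sum_{j=1}^nF_j$, which has values in $[0,1]$ on $\Delta_d$. On $\Pi$ we have $F_{j+1}\ge v+TF_j$. Summing over $j$ gives
$$\bar F-T\bar F\ge v-TF_n/n\ge\mathrm{OPT}-\epsilon.$$
Output $1-\bar F$, which is ex-ante bounded. In the ex-post setting, $x$ enters each linear program only through constraints $y-u\le x$, where $u\ge0$ has unit cost. By duality, each $F_j$ is then a minimum of linear forms with coefficients in $[0,1]$. The same is true of $\bar F$, so all scores lie in $[0,1]$. ∎
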